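# Length and Computation of the Path of Solutions to Fused Lasso Problems with Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fused lasso on a sequence, each of $n$ variables has its own loss, and differences between neighbors are penalized in $\ell_1$ norm with a coefficient $\lambda$. For convex piecewise linear losses with $q$ breakpoints in total, Lu showed that the optimal solution changes $O(nq)$ times as $\lambda$ grows. Without convexity, the problem is still solvable in polynomial time for each single $\lambda$. We ask what happens to the path of solutions.

We show that the factor $n$ becomes quasi-polynomial, while the dependence on $q$ stays almost linear. For every fixed $\epsilon>0$, the worst-case number of changes lies between $q\,n^{\Omega(\log n)}$ and $q^{1+\epsilon}n^{O(\log n)}$, and the path can be computed within the upper bound. Convexity is the exact dividing line. For *every* fixed nonconvex piecewise linear loss of the residual with a nonempty bounded set of minimizers, unweighted observations already produce $n^{\Theta(\log n)}$ changes. A lower bound of the same form holds for the truncated quadratic loss and Tukey's biweight. Finally, under the Exponential Time Hypothesis, quasi-polynomial time is needed even to decide whether some $\lambda$ in an interval gives one variable a prescribed value.

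## 1 Introduction

This paper concerns the problem

$$
(\text{FL})\qquad \min_{x_1,\dots,x_n}\ E_\lambda(x)=\sum_{i=1}^n f_i(x_i)+\lambda\,\mathrm{TV}(x),\qquad \mathrm{TV}(x)=\sum_{i=1}^{n-1}|x_i-x_{i+1}|,
$$

when the losses $f_i$ need not be convex. A *path of solutions* is a choice of a global minimizer $x^*(\lambda)$ for every real $\lambda\ge0$.

We study two special cases. In **PL-FL**, every $f_i$ is continuous, piecewise linear and bounded below, and the losses have $q\ge1$ breakpoints in total. In the second case, one loss $\rho$ is fixed in advance and the input consists only of observations $y_1,\dots,y_n$:

$$
(\rho\text{-FL})\qquad \min_{x_1,\dots,x_n}\ \sum_{i=1}^n \rho(x_i-y_i)+\lambda\,\mathrm{TV}(x).
$$

Lu [11] describes the path for convex PL-FL. Fused neighbors stay fused, the solution changes $O(nq)$ times, and the path is computable in $\tilde O(nq)$ time. The path then solves the *inverse problem* of finding the values of $\lambda$ that give specified variables a specified value.

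Convexity is not needed to solve PL-FL quickly at one value of $\lambda$ [10]. Is it needed for the path to be short? We give four answers. All logarithms are to base 2.

1. For PL-FL with $q\ge n$, the worst-case number of changes is at least $q\,n^{\Omega(\log n)}$ and at most $q\,n^{O(\log n+\sqrt{\log q})}$. An algorithm runs within the upper bound. In the lower bound, a single pair of neighbors fuses and splits $q\,n^{\Omega(\log n)}$ times.
2. Let $\rho$ be piecewise linear with a nonempty bounded set of minimizers. The worst case for $\rho$-FL is $O(n^2)$ if $\rho$ is convex, and $n^{\Theta(\log n)}$ otherwise.
3. For a class of bounded losses that includes the truncated quadratic and Tukey's biweight, the path of $\rho$-FL can have $n^{\Omega(\log n)}$ discontinuities.
4. For each nonconvex loss in item 2 with rational breakpoints and slopes, the inverse problem on inputs of length $L$ is solvable in time $L^{O(\log L)}$. Under the Exponential Time Hypothesis (ETH), it is not solvable in time $L^{o(\log L)}$.

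### 1.1 Applications of nonconvex losses

Nonconvex losses limit the influence of gross outliers. Standard choices are the capped absolute loss $\min\{|r|,1\}$, the truncated quadratic $\min\{r^2,1\}$ and Tukey's biweight $1-(1-r^2)_+^3$. Fearnhead and Rigaill in [4] argue for bounded losses in changepoint detection. Kolmogorov, Pock and Rolínek in [10] use total variation problems on chains, with nonconvex piecewise linear losses, as subproblems in computer vision. Our results determine how far exact path following can go in selecting $\lambda$ for such losses.

### 1.2 Existing path-of-solution bounds

For the quadratic loss, Friedman et al. in [5] prove the fusing property, and Hoefling in [8] computes the path in $O(n\log n)$ time. Bento, Furmaniak and Ray in [1] show that weights on the differences raise the worst-case number of segments to $\Theta(n^2)$.

For convex PL-FL, Lu in [11] bounds the number of changes by $qn+n-1$. That paper takes $\lambda$ to be an integer. Multiplying all losses by a large constant extends the bound to real $\lambda$. For nonconvex losses with $O(1)$ breakpoints each, Kolmogorov et al. in [10] solve the problem at one $\lambda$ in $O(n^2)$ time.

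PL-FL is a parametric shortest path problem with $n$ layers of $q$ nodes. Gusfield's argument [7], as presented in [6], therefore gives the upper bound $(2q)^{\lceil\log(n+1)\rceil}$. We keep his split at the middle layer and combine it with a split of the value range. This reduces the exponent of $q$ from about $\log n$ to $1+\epsilon$. Thin grids are also studied in [6, Appendix C].

Carstensen [2] and Mulmuley and Shah [13] construct parametric shortest path problems with $n^{\Omega(\log n)}$ pieces. Gajjar and Radhakrishnan [6] do so in planar graphs. Section 2 adapts two ideas from these works: reading the digits of the parameter recursively, and storing a number in a cost that is linear in the height of the path. Their constructions choose the arcs and the dependence on $\lambda$ freely. In FL, no transition can be removed and $\lambda$ multiplies only the total variation. In $\rho$-FL, even the losses cannot be chosen. Section 3 overcomes this last restriction.

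For the lasso with a general design matrix, Mairal and Yu in [12] construct exponentially long paths. Sharma in [14] encodes a partition problem along such a path to prove that tuning is NP-complete. Our hardness proof follows the same general plan, using the shorter paths available here.

We know of no earlier superpolynomial lower bound on the path of FL with separable losses and equal weights on the differences.

### 1.3 Overview

Section 2 proves the lower bound for PL-FL. Section 3 transfers it to fixed losses. Section 4 gives the algorithm and the upper bound, and treats the inverse problem. Section 5 states what remains open.

## 2 Bounding the number of $\lambda$-breakpoints from below

Let $\Phi(\lambda)=\min_xE_\lambda(x)$, and let $A$ be the set of all breakpoints of the losses.

**Lemma 1.** *For every $\lambda\ge0$, PL-FL has an optimal solution in $A^n$. Hence $\Phi$ is concave and piecewise linear.*

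**Proof.** Suppose a vector takes a value $v\notin A$. Move all coordinates equal to $v$ together. The objective is affine until they meet a point of $A$ or the value of another coordinate. Such a point exists in at least one direction. If there is none in the other direction, the objective cannot decrease that way, because it is bounded below. So we can reach such a point without increasing the objective. This reduces the number of distinct values outside $A$. $\Box$

**Definition 1.** A *$\lambda$-breakpoint* is a point of $(0,\infty)$ where the slope of $\Phi$ changes. Let $N(n,q)$ be the largest number of $\lambda$-breakpoints over instances with at most $n$ variables and at most $q$ breakpoints.

If $\Phi$ is affine on a closed interval, any vector that is optimal at an interior point is optimal on the whole interval. No vector is optimal on both sides of a $\lambda$-breakpoint. Thus the number of $\lambda$-breakpoints is the least number of changes in any path of solutions, and it does not depend on how ties are broken.

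**Theorem 2.** *As $n\to\infty$, uniformly in $q\ge n^2$,*

$$N(n,q)\ \ge\ q\,n^{(1/4-o(1))\log n}.$$

*There are instances in which one pair of neighbors fuses and splits this many times.*

To prove the theorem, we make FL execute a simple program whose input is encoded in $\lambda$.

### 2.1 Register programs

A *program* is a list of $T$ integer triples $(a_t,b_t,c_t)$, called *instructions*. It has a real input $\theta$ and one register $R$, initially zero. Instruction $t$ computes the *test value* $R+a_t+b_t\theta$. If this is negative, the instruction *fires* and adds $c_t$ to $R$. A run is *stable* if, for every $t$, the test value exceeds $T|c_t|$ in absolute value.

For a word $\xi\in\{0,1\}^T$, put

$$R_t=\sum_{s<t}c_s\xi_s,\qquad z_t=\sum_{s>t}\xi_s,$$

and define

$$
H_\theta(\xi)=\sum_{t=1}^T\xi_t\,(R_t+a_t+b_t\theta)=\sum_{t=1}^T\xi_t\,(a_t+b_t\theta+c_tz_t). \tag{1}
$$

**Lemma 3.** *Let $\xi$ minimize $H_\theta$, and suppose $|R_t+a_t+b_t\theta|>T|c_t|$. Then $\xi_t=1$ if and only if $R_t+a_t+b_t\theta<0$. In particular, if the run on input $\theta$ is stable, the indicator of the instructions that fire is the unique minimizer.*

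**Proof.** The function $H_\theta$ is affine in $\xi_t$, with coefficient $R_t+a_t+b_t\theta+c_tz_t$. Since $0\le z_t\le T$, the last term does not affect the sign. The second statement follows by induction on $t$. $\Box$

### 2.2 Reading the digits of the input

Fix $m\ge2$ and set

$$B=2^m,\qquad \Theta=B^m=2^{m^2},\qquad T=(B-1)^2+2 .$$

Write an integer $\theta\in[0,\Theta)$ as $\sum_{l=1}^m d_lB^{m-l}$, with digits $0\le d_l<B$. A *table* is a function $g:\{0,\dots,B-1\}\to\mathbb Z$ with $g(0)=0$.

The following procedure outputs instructions that add $\sum_{l\le k}g_l(d_l)$ to the register. They load the first $k-1$ digits at a large scale, compare them with $\theta$ to find digit $k$, and then unload them.

> $\mathsf{add}(g_1,\dots,g_k;\,Z)$
>
> **begin**
>
> 1. **if** $k=0$ **then** stop;
> 2. $K:=4TZ$; $\ Z':=3K\Theta$; $\ h_l(d):=2KB^{m-l}d$ for $l<k$;
> 3. $\mathsf{add}(h_1,\dots,h_{k-1};\,Z')$;
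> 4. **for** $j:=1,\dots,B-1$, output $\big(K(2jB^{m-k}-1),\ -2K,\ g_k(j)-g_k(j-1)\big)$;
> 5. $\mathsf{add}(g_1-h_1,\dots,g_{k-1}-h_{k-1};\,Z')$;
>
> **end**

The procedure outputs $(2^k-1)(B-1)$ instructions. We call the instructions from one execution of line 4 a *digit test*.

We require $Z$ to be a positive integer that bounds all the tables in absolute value. Both recursive calls meet this requirement, since $Z+2K\Theta\le Z'$.

**Lemma 4.** *Let $\theta\in[0,\Theta)$ be an integer. Suppose the instructions of $\mathsf{add}(g_1,\dots,g_k;Z)$ are entered with a register value $R_0$ satisfying $|R_0|\le Z$. Then they run stably and add $\sum_{l\le k}g_l(d_l)$ to the register.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Let $\theta'=\sum_{l<k}d_lB^{m-l}$. After line 3 the register holds $R_0+2K\theta'$.

We claim that instruction $j$ of the digit test fires exactly when $j\le d_k$. If the claim holds for the earlier instructions, the test value of instruction $j$ is

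$$K\big(2(\theta'+jB^{m-k}-\theta)-1\big)+R_0+g_k(\min\{j-1,d_k\}).$$

The first term is an odd multiple of $K$, and it is negative exactly when $j\le d_k$. The other terms total at most $2Z$ in absolute value. Since $K-2Z>2TZ\ge T|g_k(j)-g_k(j-1)|$, both the claim and stability follow.

The register now holds $R_0+2K\theta'+g_k(d_k)$, of absolute value at most $2Z+2K\Theta\le Z'$. By induction, line 5 runs stably and adds $\sum_{l<k}g_l(d_l)-2K\theta'$. $\Box$

Let $g_1,\dots,g_m$ be even-valued tables bounded by a positive even integer $Z_0$, and let $w$ be even. The program $P(g,w)$ consists of $\mathsf{add}(g_1,\dots,g_m;Z_0)$, followed by $(-w-1,0,0)$ and $(-w+1,0,0)$. It has exactly $T$ instructions. The entries output by $\mathsf{add}$ are at most $Z_0(12T\Theta)^m$ in absolute value. Write $R(\xi)=\sum_tc_t\xi_t$.

**Proposition 5.** *Let $\theta$ be real, and let $\xi$ minimize $H_\theta$ for $P(g,w)$.*

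*(a) The value of $z_{T-2}$ is $2$, $1$ or $0$ according as $R(\xi)$ is less than, equal to or greater than $w$.*

*(b) If $\theta$ is an integer in $[0,\Theta)$, then $\xi$ is unique and $R(\xi)=\sum_lg_l(d_l)$.*

*(c) In all cases, $R(\xi)\equiv\sum_lg_l(e_l)\pmod{Z_0}$ for some digits $e_1,\dots,e_m$.*

**Proof.** All $c_t$ are even, so the last two test values are odd, and hence nonzero. Since $c_{T-1}=c_T=0$, Lemma 3 gives (a). Lemmas 3 and 4 give (b).

For (c), suppose $\xi_t=0$ and $\xi_{t+1}=1$ within one digit test. By (1), exchanging these two bits changes $H_\theta$ by

$$a_t-a_{t+1}+(c_t-c_{t+1})z_{t+1}\le-2K+4ZT<0,$$

which is impossible. So $\xi$ has the form $1^e0^{B-1-e}$ on every digit test, and a test with table $g$ contributes $g(e)$ to $R(\xi)$.

Every $K$ is a multiple of $Z_0$, so every table $h_l$ vanishes modulo $Z_0$. By induction on $k$, the contributions of lines 3, 4 and 5 are congruent to $0$, $g_k(e_k)$ and $\sum_{l<k}g_l(e_l)$, for suitable digits. $\Box$

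The *parity program* has $g_m(d)=2(d\bmod2)$, all other tables zero, $Z_0=2$ and $w=0$. For integers $\theta\in[0,\Theta)$, its minimizer has $z_{T-2}=1$ when $\theta$ is even and $z_{T-2}=0$ when $\theta$ is odd.

### 2.3 From programs to PL-FL

We pass through a discrete problem. Each variable is restricted to a finite *menu* $X_i\subset\mathbb R$, with costs $\gamma_i:X_i\to\mathbb R$:

$$(\text{D-FL})\qquad \min_{x_i\in X_i}\ \sum_i\gamma_i(x_i)+\mu\,\mathrm{TV}(x).$$

Call a sequence $z_0,\dots,z_T$ a *walk* if $z_T=0$ and $z_{t-1}-z_t\in\{0,1\}$ for all $t$. Words and walks correspond bijectively, and

$$\xi_t=z_{t-1}-z_t,\qquad \xi_tz_t=\binom{z_{t-1}}2-\binom{z_t}2 .$$

Take instructions $0$ and $T+1$ to be $(0,0,0)$. For $0\le t\le T$ and integers $0\le z\le T-t$, put

$$\alpha_t(z)=(a_{t+1}-a_t)z+(c_{t+1}-c_t)\binom z2,$$

$$\beta_t(z)=(b_{t+1}-b_t)z-\min_{0\le z'\le T-t}(b_{t+1}-b_t)z'\ \ge0 .$$

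By (1), $H_\theta(\xi)$ equals $\sum_{t=0}^T(\alpha_t(z_t)+\theta\beta_t(z_t))$ plus a term independent of $\xi$.

Let $\pi_t(z)=2z-(T-t)$, and define $\eta>0$ by

$$\eta\sum_t\max_z\big(|\alpha_t(z)|+3\beta_t(z)\big)=\tfrac12. \tag{2}$$

The D-FL instance of the program has the variables $u_0,v_0,u_0',\dots,u_T,v_T,u_T'$, in this order.

- The menu of $u_t$ and of $u'_t$ consists of the points $\pi_t(z)$, each with cost zero.
- The menu of $v_t$ consists of the points $\pi_t(z)+\eta\beta_t(z)/2$, with costs $\eta\big(\alpha_t(z)/\Theta-\beta_t(z)\big)$.

There are $3(T+1)\le3\cdot4^m$ variables. Each menu has at most $T+1$ points, all in $[-T,T+1]$ and at least 1 apart. All costs lie in $[-\frac12,\frac12]$, so they are 1-Lipschitz on each menu. We identify a walk with the solution that uses index $z_t$ for each of $u_t,v_t,u_t'$.

**Lemma 6.** *Let $0\le\theta\le\Theta$ and $\mu=1+\theta/\Theta$. The optimal solutions of this instance are exactly the walks whose words minimize $H_\theta$.*

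**Proof.** First set $\eta=0$. The difference $u'_{t-1}-u_t$ is odd. It has absolute value 1 exactly when the index of $u'_{t-1}$ exceeds that of $u_t$ by 0 or 1. Unequal indices among $u_t,v_t,u'_t$ add at least 2 to the total variation. Thus walks cost $\mu T$, and all other choices of indices cost at least $\mu T+2$.

By (2) and $\mu\le2$, restoring $\eta$ changes each cost by at most $\frac12$. So only walks are optimal. A walk costs

$$\mu T+\eta\sum_t\Big(\mu\beta_t(z_t)+\frac{\alpha_t(z_t)}\Theta-\beta_t(z_t)\Big)=\mu T+\frac\eta\Theta\sum_t\big(\alpha_t(z_t)+\theta\beta_t(z_t)\big). \tag{3}$$

This is a positive multiple of $H_\theta$ plus a term independent of the walk. $\Box$

Two coordinates record the output of the program. First, $u_{T-2}=2z_{T-2}-2$. Second, $b_{T-2}<0=b_{T-1}$, so $\beta_{T-2}(z)$ is a positive multiple of $z$. Hence $v_{T-2}\ge u_{T-2}$, with equality exactly when $z_{T-2}=0$. For the parity program, this pair is alternately split and fused as $\theta$ runs through $0,1,\dots,\Theta-1$.

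**Proof of Theorem 2.** Take the largest $m$ with $3\cdot4^m\le n$, and let $\Psi(\mu)$ be the optimal value of the D-FL instance of the parity program. Then $\Psi(\mu)\ge\mu T-\frac12$ for all $\mu\ge0$, and $\Psi(\mu)\le2T+\frac12$ for $\mu\in[1,2]$.

We combine $J=\lfloor q/n^2\rfloor$ copies of this instance by taking unions of menus. Copy $j$, for $0\le j<J$, replaces each menu point $s$ by $jY+6^{-j}s$ and adds $3Tj$ to the costs of the first variable. Choose $Y$ so large that no optimal solution mixes copies for $1\le\lambda\le6^J$.

Let $\lambda=6^j\mu$ with $\mu\in[1,2]$. Copy $j$ has value at most $3Tj+2T+\frac12$. Every later copy has value at least $3Tj+3T-\frac12$. So does every earlier copy $j-k$, because $6^k-3k\ge3$. Thus only copy $j$ is optimal in this range. By Lemma 6, the range contains at least $\Theta-1$ $\lambda$-breakpoints, and as many alternations of the pair $u_{T-2},v_{T-2}$.

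Finally, put $f_i(x)=\min_{s\in X_i}\{\gamma_i(s)+M|x-s|\}$. Take $M>2\cdot6^J$ large enough that $f_i=\gamma_i$ on $X_i$. For $\lambda\le6^J$, moving a coordinate outside $X_i$ to its minimizing $s$ strictly lowers the objective. So the optimal solutions are unchanged.

These losses have at most $n\cdot2J(T+1)\le q$ breakpoints. The number of $\lambda$-breakpoints is at least $J(2^{m^2}-1)$, where $J\ge q/(2n^2)$ and $m=\frac12\log n-O(1)$. $\Box$

## 3 Bounding the number of different solutions for a fixed loss

The losses in Section 2 have many wells and differ from one variable to the next. We now obtain quasi-polynomial paths from translates of a single loss. Constants in this section may depend on $\rho$.

### 3.1 Piecewise linear losses

**Theorem 7.** *Let $\rho$ be continuous and piecewise linear, with a nonempty bounded set of minimizers. Let $N_\rho(n)$ be the largest number of $\lambda$-breakpoints of $\rho$-FL with at most $n$ observations. If $\rho$ is convex, then $N_\rho(n)=O(n^2)$. Otherwise,*

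$$n^{(1/16-o(1))\log n}\ \le\ N_\rho(n)\ \le\ n^{O(\log n)},$$

*and one pair of neighbors can fuse and split $n^{(1/16-o(1))\log n}$ times.*

The hypothesis excludes only trivial cases. If $\rho$ has no minimizer, the problem is unbounded. If its set of minimizers is unbounded, that set contains a ray, and one constant vector is optimal for every $\lambda$.

The convex case is Lu's bound, and the upper bound follows from Theorem 10 below. The lower bound rests on an exact simulation of D-FL.

**Lemma 8.** *Let $\rho$ be as in Theorem 7 and nonconvex. Consider a D-FL instance with $k\ge2$ variables, menus of at most $r$ points and 1-Lipschitz costs. There are a $\rho$-FL instance with $O(kr)$ variables, numbers $\lambda_0,\kappa>0$ and indices $i_1,\dots,i_k$ with the following property. For every $\mu\in[1,2]$, the map*

$$x\mapsto(x_{i_1},\dots,x_{i_k})/\kappa$$

*is a bijection from the optimal solutions of $\rho$-FL at $\lambda=\lambda_0+\mu$ to those of D-FL at $\mu$.*

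Each D-FL variable will be represented by a run of variables, called a *core*, which a large $\lambda$ forces to be equal. Between consecutive cores we place a *gate*, which lowers the effective coefficient from $\lambda$ to $\mu$.

**Proof.** We first construct the instance and then identify its optimal solutions.

*Atoms.* Assume $\min\rho=0$, and let $G$ be the Lipschitz constant of $\rho$. Let $r_-$ and $r_+$ be its smallest and largest minimizers. Let $-p'<0$ be the slope just left of $r_-$, and $p>0$ the slope just right of $r_+$. The slope increases at $r_+$. Since $\rho$ is not convex, the slope decreases at some breakpoint $r_0$.

Choose $\delta>0$ so that the breakpoints are more than $3\delta$ apart and

$$\rho(r_++s)\ge p\min\{s,3\delta\},\qquad \rho(r_--s)\ge p'\min\{s,3\delta\}\qquad(s\ge0). \tag{4}$$

This is possible because $\rho$ has finitely many pieces, and so is bounded away from zero outside any neighborhood of $[r_-,r_+]$.

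Let $W=[-\delta,\delta]$. We use four kinds of translates of $\rho$, called *atoms*.

- The *rising atom* $\rho(x+r_++\delta)$ has slope $p$ on $W$.
- The *falling atom* $\rho(x+r_--\delta)$ has slope $-p'$ on $W$.
- For $|s|<\delta$, the *convex atom* $\rho(x-s+r_+)$ and the *concave atom* $\rho(x-s+r_0)$ have $s$ as their only breakpoint in $W$.

Write $\bar x$ for the projection of $x$ onto $W$, and $e=x-\bar x$. For an atom $\phi$, the *excess* $\hat\phi(e)=\phi(x)-\phi(\bar x)$ depends only on $e$ and is $G$-Lipschitz. By (4), the rising and falling atoms have nonnegative excess, and their excesses sum to at least $\min\{p,p'\}\min\{|e|,\delta\}$.

All atoms are nonnegative and uniformly bounded on $W$. Hence $\hat\phi(e)\ge-C\min\{|e|,\delta\}$ for a constant $C$. So there is a constant $\nu$ such that a convex or concave atom, together with $\nu$ rising and $\nu$ falling atoms, has nonnegative total excess. Call this group a convex or concave *kink at $s$*. Its two slopes on $W$ do not depend on $s$.

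*Cores.* Multiply all menu points and costs by a factor $\kappa>0$ that places the menus in the interior of $W$. The costs remain 1-Lipschitz.

Consider a menu $s_1<\dots<s_\ell$ with costs $\gamma$, and points $t_j\in(s_j,s_{j+1})$ to be fixed later. Set $M=5+2G$, and go through the points $s_1,t_1,s_2,\dots,s_\ell$ in order. At each $s_j$, add convex kinks until the total of all slope changes so far is at least $2M+G$. At each $t_j$, add concave kinks until that total is at most zero. This takes $O(1)$ kinks per point. Then add $O(r)$ rising or falling atoms so that the slope of the sum on $[-\delta,s_1]$ lies in $[-M-G,-M]$.

The sum $F$ of these atoms has slope at most $-M$ on $[-\delta,s_1]$ and on each $[t_j,s_{j+1}]$. It has slope at least $M$ on the remaining pieces in $W$. Neither the slopes nor the number of atoms depends on the positions $t_j$.

The core has one variable for each of these atoms, in any order. Let $L=O(r)$ be the largest size of a core.

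*Gates.* Let $k_-$ be the least integer such that

$$\lambda_0:=k_-p'/2>(L+2)G+2.$$

Put $k_+=\lfloor\lambda_0/p\rfloor$ and $P_0=\lambda_0-k_+p\in[0,p)$. A gate consists of $k_+$ rising atoms, then $k_-$ falling atoms, then $k_+$ rising atoms, with one variable for each. Place a gate between every two consecutive cores. The instance has $O(kr)$ variables.

It remains to fix the $t_j$. For a core adjacent to $\omega\in\{1,2\}$ gates, put $\tilde F(x)=F(x)-\omega P_0x$. Its slopes on $W$ have the same signs as those of $F$, and absolute value at least 5. As $t_j$ moves from $s_j$ to $s_{j+1}$, the quotient

$$\frac{\tilde F(s_{j+1})-\tilde F(s_j)}{s_{j+1}-s_j}$$

moves affinely from at most $-5$ to at least $5$. It does not depend on the other $t_{j'}$. Since $\gamma$ is 1-Lipschitz, we can choose the $t_j$ so that $\tilde F-\gamma$ is constant on the menu.

Now let $x$ be optimal at $\lambda=\lambda_0+\mu$, and let $\phi_i$ be the atom of variable $i$.

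*Step 1: every coordinate lies in $W$.* Both $\bar x_i$ and $e_i$ are nondecreasing functions of $x_i$, so $\mathrm{TV}(x)=\mathrm{TV}(\bar x)+\mathrm{TV}(e)$. Therefore

$$E_\lambda(x)-E_\lambda(\bar x)=\sum_i\hat\phi_i(e_i)+\lambda\,\mathrm{TV}(e).$$

The excesses of a core have nonnegative sum at any common argument. So their actual sum is at least $-LG$ times the variation of $e$ within the core. The displayed difference is thus at least $(\lambda-LG)\mathrm{TV}(e)$ plus the nonnegative excesses of the gates. The first term is positive if $e$ is not constant. The gate excesses are positive in total if $e$ is a nonzero constant. Hence $e=0$.

*Step 2: a gate acts as one difference with coefficient $\mu$.* Denote the variables of a gate by $\zeta_1,\dots,\zeta_g$, and the adjacent core variables by $\zeta_0=u$ and $\zeta_{g+1}=v$. Let $\Delta_j=\zeta_{j+1}-\zeta_j$, and let $P_j$ be $P_0$ plus the slopes of the first $j$ atoms of the gate.

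Then $P_g=-P_0$ and $|P_j|\le\lambda_0$. The value $\lambda_0$ occurs exactly at $j=k_+$, and $-\lambda_0$ exactly at $j=k_++k_-$. By summation by parts, the losses of the gate and its $g+1$ differences contribute a constant plus

$$-P_0(u+v)+\sum_{j=0}^g\big(\lambda|\Delta_j|-P_j\Delta_j\big)\ \ge\ -P_0(u+v)+\mu|u-v|.$$

Equality holds for exactly one choice of the gate variables. In it, the whole change $v-u$ occurs at $j=k_+$ if $v\ge u$, and at $j=k_++k_-$ otherwise. We substitute this choice into the objective.

*Step 3: every core is constant.* Suppose a core has internal variation $V>0$, and set all its variables equal to the first. This saves $\lambda V$. The other terms increase by at most $(LG+P_0+\mu)V<\lambda V$, contradicting optimality.

*Step 4: every core takes a menu value.* Up to a constant, the objective is now the sum of the functions $\tilde F$ at the core values, plus $\mu$ times the total variation of those values. A value outside the menu can be moved downhill along $\tilde F$ to a menu point. Per unit of distance, this saves at least 5 and costs at most $2\mu\le4$.

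On vectors of the resulting form, the objective is a constant plus $\kappa$ times the D-FL objective. Taking $i_j$ to be the first index of core $j$ completes the proof. $\Box$

**Proof of the lower bound in Theorem 7.** Apply Lemma 8 to the D-FL instance of the parity program. The result has $O(T^2)=O(16^m)$ variables and at least $2^{m^2}-1$ $\lambda$-breakpoints. We may therefore take $m=\frac14\log n-O(1)$.

By Step 2, one fixed pair of neighbors in the gate between $u_{T-2}$ and $v_{T-2}$ carries the whole difference $\kappa(v_{T-2}-u_{T-2})\ge0$. This pair alternates at least $\Theta-1$ times between split and fused. $\Box$

### 3.2 Saturating losses

Call $\rho$ *saturating* if it is Lipschitz, $\rho(0)=0$, $0<\rho(r)\le1$ for $r\ne0$, and $\rho(r)=1$ for $|r|\ge1$. The three losses of Section 1.1 are saturating. Such a loss need not have a convex breakpoint, so we use a different construction, with observations placed far apart.

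**Theorem 9.** *For every saturating $\rho$, there are instances of $\rho$-FL with at most $n$ observations in which every path of solutions has $n^{\Omega(\log n)}$ discontinuities, already in one fixed coordinate.*

**Proof.** Optimal solutions exist, because all coordinates may be restricted to $[\min_iy_i-1,\max_iy_i+1]$. Let $G\ge1$ be the Lipschitz constant of $\rho$. For $0\le\zeta\le1$, define

$$h(\zeta)=\min_{-2\le x\le x'\le2}\{\rho(x-\zeta)+\rho(x')\}.$$

This function is continuous, with $h(0)=0$ and $0<h(1)\le1$. Take the parity program, and replace the $\eta$ of (2) by $h(1)\eta$. By continuity, there are $\zeta_t(z)\in[0,1]$ with

$$h(\zeta_t(z))=h(1)/2+\eta\big(\alpha_t(z)/\Theta-\beta_t(z)\big).$$

*The instance.* Put $D=33(T+1)$, and let $M$ be the least integer above $2G(DT+20(T+1))$. For each $t=0,\dots,T$ we create a *layer* of four blocks $U_t,C_t,V_t,U'_t$, in this order. A block consists of *rounds*, and a round has one observation for each $z\in\{0,\dots,T-t\}$. We call $\pi_t(z)$ the *lane* of that observation. The *center* for $z$ is $D\pi_t(z)$ plus an offset:

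| Block | Rounds | Offset |
|---|---|---|
| $U_t$, $U'_t$ | $M$ | $0$ |
| $C_t$ | $2$ | $4$ |
| $V_t$ | $M$ | $8+\eta\beta_t(z)/(2G)$ |

Every observation equals its center, except that $\zeta_t(z)$ is added in the first round of $C_t$. Call the blocks with $M$ rounds *heavy*. There are $n'=O(T^4)$ observations. Let $\lambda=G\mu$, where $\mu=1+\theta/\Theta\in[1,2]$.

*Optimal solutions follow a walk.* Let $x$ be optimal, and call $i$ an *inlier* if $|x_i-y_i|<1$. Every other index has loss 1. An inlier in lane $\pi$ has its value in $D\pi+[-1,10]$.

Let $S$ be the total variation of the sequence of lanes of the inliers. Then $\mathrm{TV}(x)\ge(D-11)S$. Observations in one round have distinct lanes, so the number of inliers is at most $S$ plus the number of rounds that contain an inlier.

For comparison, follow any walk, and set all variables in each block to the center chosen by that walk. This costs at most $n'-3M(T+1)+\lambda(DT+18(T+1))$. If $j$ heavy blocks contain no inlier of $x$, then optimality and $\lambda\ge1$ give

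$$Mj+\lambda(D-12)S\le\lambda\big(DT+20(T+1)\big).$$

The choices of $M$ and $D$ force $j=0$ and $S\le T$. Lanes in consecutive layers have opposite parity. Hence all inliers lie on a single walk.

*The cost of a walk.* For a walk $z$, let $I_z$ be the set of indices of its observations, and put

$$E_z(x)=n'+\sum_{i\in I_z}\big(\rho(x_i-y_i)-1\big)+\lambda\,\mathrm{TV}(x|_{I_z}).$$

Let $E_z^*$ be the minimum of $E_z$ when each variable is within 1 of its center in a heavy block, and within 2 of its center in a block $C_t$. Filling in the other coordinates by copying neighbors shows that $\Phi(\lambda)\le E_z^*$.

Conversely, if the inliers of an optimal $x$ lie on $z$, then $\Phi(\lambda)\ge E_z(x)\ge E_z^*$. For the second inequality, give each non-inlier in $I_z$ the value of the preceding inlier in its block, or of the first inlier there if none precedes it. If $C_t$ has no inlier, put both its variables at their center, which lies between the neighboring values. Neither the losses nor the total variation increase. Thus every optimal solution follows a walk that minimizes $E_z^*$.

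Under the constraints defining $E_z^*$, each difference between consecutive blocks has the sign of the difference of their centers. So $E_z^*$ is $n'$, plus $\lambda$ times the total variation of the centers, plus a separate minimum for each block. The block minima are as follows.

- Block $C_t$ is entered from below and left upward. It contributes the minimum of $\rho(x-\zeta)+\rho(x')+2\lambda(x-x')_+-2$ over $[-2,2]^2$, where $\zeta=\zeta_t(z_t)$. Since $\lambda\ge G$, this is $h(\zeta)-2$.
- The blocks $V_t$, $U_0$ and $U'_T$ have the same boundary signs for all walks, so their contributions do not depend on $z$.
- One of $U'_{t-1},U_t$ is a local minimum of the sequence of centers. The other is crossed monotonically and contributes $-M$. Their joint contribution does not depend on the direction of the step.

The centers have total variation $DT+\sum_t(16+\eta\beta_t(z_t)/G)$. As in (3), $E_z^*$ is therefore $(\eta/\Theta)H_\theta$ plus a term independent of the walk.

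*The discontinuities.* Fix an index $i$ in $V_{T-2}$. It lies between an inlier of $U_{T-2}$ and an inlier of $U'_{T-2}$. We must have $x_i\in D\pi_{T-2}(z_{T-2})+[-1,10]$. Otherwise, projecting the coordinates between those two inliers onto this interval would lower the total variation without raising any loss.

So for $\lambda\in[G,2G]$, the value $x_i^*(\lambda)$ stays in three disjoint closed intervals. It changes interval between every two consecutive integers $\theta\in[0,\Theta)$. It therefore has $\Omega(2^{m^2})$ discontinuities, while $n'=2^{O(m)}$. $\Box$

## 4 Algorithm for the path of solutions to PL-FL

**Theorem 10.** *For $n,q\ge2$, PL-FL has at most $q\,n^{O(\log n+\sqrt{\log q})}$ $\lambda$-breakpoints, and a path of solutions can be computed with that many arithmetic operations. For $0<\epsilon\le1$, this bound is at most $q^{1+\epsilon}n^{O(\epsilon^{-1}\log n)}$.*

If two neighbors lie in disjoint intervals, their absolute difference is a linear expression, and the problem separates between them. We can therefore split the chain without guessing the exact value of any variable.

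### 4.1 Subproblems

Fix an integer $d\ge1$ and put $Q=\lceil q^{1/d}\rceil$. Add arbitrary points to $A$ until it has $Q^d$ points. Divide $A$ into $Q$ equal groups of consecutive points, and continue recursively. We call $A$ and all these groups *bands*. A band of *height* $e$ has $Q^e$ points. For a band $S$, write $S_{+1}=(\max S,\infty)$ and $S_{-1}=(-\infty,\min S)$.

A subproblem $(i,j,S,X,Y,\sigma,\tau)$ consists of an index range, a band, two intervals and two numbers $\sigma,\tau\in\{-1,0,1\}$. It is

$$\min\ \sum_{k=i}^jf_k(x_k)+\lambda\Big(\sum_{k=i}^{j-1}|x_k-x_{k+1}|+\sigma x_i+\tau x_j\Big)$$

subject to $x_i,\dots,x_j\in S$, $x_i\in X$ and $x_j\in Y$.

If the subproblem is feasible, its value is a concave piecewise linear function of $\lambda$. We store it as a list of lines, each with a solution attaining it. By Lemma 1, PL-FL has the same value as $(1,n,A,\mathbb R,\mathbb R,0,0)$.

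### 4.2 Complete algorithm

> $\mathsf{solve}(i,j,S,X,Y,\sigma,\tau)$
>
> **begin**
>
> 1. **if** $i>j$ **then return** $0$;
> 2. **if** $|S|=1$ **then return** the line of the constant solution, or $+\infty$ if it is infeasible;
> 3. $c:=\lfloor(i+j)/2\rfloor$;
> 4. **for** each child band $S'$ of $S$, each $i\le u\le c\le v\le j$ and each $s,s'\in\{-1,1\}$:
>    - $(X',\sigma'):=(X,\sigma)$ if $u=i$, and $(\mathbb R,-s)$ otherwise;
>    - $(Y',\tau'):=(Y,\tau)$ if $v=j$, and $(\mathbb R,-s')$ otherwise;
>    - form the sum of $\mathsf{solve}(i,u-1,S,X,S'_s,\sigma,s)$, $\ \mathsf{solve}(u,v,S',X',Y',\sigma',\tau')$ and $\mathsf{solve}(v+1,j,S,S'_{s'},Y,s',\tau)$;
> 5. **return** the pointwise minimum of these sums;
>
> **end**

**Proof of Theorem 10.** We first check correctness. Given a feasible vector, let $S'$ be the child band containing $x_c$. Let $[u,v]$ be the maximal range of indices around $c$ whose values lie in $S'$. If $u>i$, then $x_{u-1}\in S'_s$ for some sign $s$, and $|x_{u-1}-x_u|=s(x_{u-1}-x_u)$. The same holds at $v$. So the vector splits into feasible solutions of the three subproblems in one iteration of line 4, with the same total cost. Conversely, any three such solutions concatenate to a feasible vector whose cost is the sum of theirs.

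A concave piecewise linear function is the minimum of its lines. Hence a sum or a minimum of such functions has at most as many pieces as its arguments have together. The output of a call thus has at most as many pieces as its recursion tree has leaves.

Consider a call with fewer than $h'=2^h$ variables and a band of height $e$. It makes at most $12n^2Q$ recursive calls. The left and right calls have fewer than $2^{h-1}$ variables, and the middle call has a band of height $e-1$. So the whole recursion has depth at most $h+d$, where $h=\lfloor\log n\rfloor+1$. Since $Q\le2q^{1/d}$, the number of leaves is at most

$$\Lambda=(12n^2Q)^{h+d}\le(24n^2)^{h+d}\,q^{1+h/d}.$$

Take $d=\lceil\sqrt{\log q}\rceil$. Then $q^{h/d}\le(2n)^{\sqrt{\log q}}$, so $\Lambda\le q\,n^{O(\log n+\sqrt{\log q})}$.

We tabulate the losses on $A$ in advance. Sums are computed by merging lists, and minima by sorting lines by slope and taking their lower envelope. Including the solution vectors, this takes $O((h+d)\Lambda(n+\log\Lambda))$ operations, which is within the stated bound.

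The last claim follows from $C\log n\sqrt{\log q}\le\epsilon\log q+C^2\log^2n/(4\epsilon)$. $\Box$

**Corollary 11.** *There are positive constants $c,C,n_0$ such that, for $n_0\le n\le q$,*

$$q\,n^{c\log n}\ \le\ N(n,q)\ \le\ q\,n^{C(\log n+\sqrt{\log q})}.$$

*In this range, as $q\to\infty$, we have $N(n,q)=q^{1+o(1)}$ if and only if $\log n=o(\sqrt{\log q})$. Also, $N(n,q)$ is polynomial in $q$ if and only if $\log n=O(\sqrt{\log q})$.*

**Proof.** Combine Theorems 2 and 10. If $q<n^2$, apply Theorem 2 with $\lfloor\sqrt q\rfloor\ge\lfloor\sqrt n\rfloor$ variables. $\Box$

### 4.3 Discussions: the inverse problem

A long path does not by itself prevent a fast search for a good $\lambda$. We show that no substantially faster search exists under ETH, the hypothesis that 3-SAT has no subexponential-time algorithm.

The decision version of the inverse problem takes rational observations, an index $i$, a rational value $s$ and a closed interval of $\lambda$ values with rational endpoints. It asks whether some optimal solution, for some $\lambda$ in the interval, has $x_i=s$.

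**Theorem 12.** *Fix a nonconvex $\rho$ as in Theorem 7, with rational breakpoints and slopes. The inverse problem for $\rho$-FL on inputs of length $L$ is solvable in time $L^{O(\log L)}$. Under ETH, it is not solvable in time $L^{o(\log L)}$.*

**Proof.** For the algorithm, add $s$ to $A$. The proof of Lemma 1 then also applies under the constraint $x_i=s$. The constrained optimal value is the sum of the values of two subproblems, on $[1,i]$ and $[i,n]$, minus $\rho(s-y_i)$. Compute this function and $\Phi$ by Theorem 10, and test whether they meet in the given interval. All numbers involved have polynomial length.

For the lower bound, we use the following consequence of ETH: Subset Sum with $k$ nonnegative items of $O(k)$ bits has no $2^{o(k)}$-time algorithm. It follows from the sparsification lemma [9] and the standard reduction from 3-SAT [3, Section 34.5.5].

Pad such an instance with zeros to $m^2$ items, where $m=\lceil\sqrt k\rceil$, and divide them into $m$ groups of $m$. Let $\Sigma$ be the sum of all items, and assume the target is at most $\Sigma$. Let $g_l(d)$ be twice the sum of the items in group $l$ selected by the binary digits of $d$. Let $w$ be twice the target, and let $Z_0=2\Sigma+2$.

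Apply Lemmas 6 and 8 to $P(g,w)$, with rational $\delta$ and $\kappa$. Each $t_j$ in Lemma 8 solves a linear equation, so the observations are rational and can be computed in time $2^{O(m)}$. Let $i$ be an index in the core of $u_{T-2}$. Take $s=0$ and the interval $[\lambda_0+1,\lambda_0+2]$.

If some subset has the target sum, its digits define an integer $\theta$. By Proposition 5(a) and (b), the unique optimal solution at the corresponding $\lambda$ has $x_i=0$.

If no subset has the target sum, then no value $\sum_lg_l(e_l)$ is congruent to $w$ modulo $Z_0$. By Proposition 5(a) and (c), every optimal solution, at every real $\lambda$ in the interval, has $x_i=\pm2\kappa$.

An algorithm with running time $L^{o(\log L)}$ would therefore solve Subset Sum in time $2^{o(m^2)}=2^{o(k)}$. $\Box$

The reduction does not depend on how ties are broken. It also applies to tuning by validation. With a single held-out observation $0$ at position $i$, the least absolute or squared prediction error over the interval is zero exactly when the Subset Sum instance has a solution. The same time lower bound therefore holds for approximating that least error within any factor.

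## 5 Conclusions

Among piecewise linear losses of the residual with a nonempty bounded set of minimizers, the convex ones are exactly those whose fused lasso paths always have polynomial length. One concave breakpoint, however slight, permits $n^{\Theta(\log n)}$ changes and repeated splitting of the same pair. Under ETH, exact tuning then needs quasi-polynomial time as well. The almost linear dependence on $q$ is the part of the convex theory that survives.

These are worst-case statements about finely specified data. If all breakpoints are integers in $[0,U]$, the slopes of $\Phi$ are integers in $[0,(n-1)U]$, so there are at most $(n-1)U$ $\lambda$-breakpoints.

We have not matched the constants in the exponents, and we do not know whether the factor $n^{O(\sqrt{\log q})}$ in Theorem 10 can be removed. For saturating losses that are not piecewise linear, we have proved only a lower bound.

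## References

[1] J. Bento, R. Furmaniak and S. Ray. On the complexity of the weighted fused lasso. arXiv:1801.04987, 2018.

[2] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[3] T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein. *Introduction to Algorithms*, third edition. MIT Press, 2009.

[4] P. Fearnhead and G. Rigaill. Changepoint detection in the presence of outliers. *Journal of the American Statistical Association* 114, 2019.

[5] J. Friedman, T. Hastie, H. Höfling and R. Tibshirani. Pathwise coordinate optimization. *Annals of Applied Statistics* 1, 2007.

[6] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.

[7] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

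[8] H. Hoefling. A path algorithm for the fused lasso signal approximator. *Journal of Computational and Graphical Statistics* 19, 2010.

[9] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[10] V. Kolmogorov, T. Pock and M. Rolínek. Total variation on a tree. *SIAM Journal on Imaging Sciences* 9, 2016.

[11] C. Lu. Structure and algorithm for path of solutions to a class of fused lasso problems. arXiv:2005.06100, 2020.

[12] J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. *ICML*, 2012.

[13] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63, 2001.

[14] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
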